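\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\cto}{\Rightarrow_{\X}}

\begin{document}

\title{A Short Proof of Root-$n$ Consistency and Asymptotic Normality for the Global Bias-Correction DC Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main results of Lin and Li (2019): their bias-corrected divide-and-conquer (DC) estimator is root-$n$ consistent and asymptotically normal, with no restriction on the number of batches. The proof rests on the fact that least squares fits an affine function exactly. Applied to the regression function, this fact removes the bias. Applied to the estimator's own weight function, it gives the exact variance. Chebyshev's inequality and one use of Lindeberg's theorem then finish the argument. No partitioned matrix is inverted, no multivariate limit is taken, and few and many batches are treated together. Two hypotheses need care: the invertibility condition must refer to the centered covariates, and normality requires a Lindeberg-type condition. We show by examples that the original statements are false otherwise. We also prove both results under the weakest possible forms of these two conditions.

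\medskip
\noindent{\it Key words:} Divide-and-conquer; bias-correction; least squares weights; Lindeberg condition.
\end{abstract}

\section{Introduction}

A divide-and-conquer (DC) procedure splits a sample of size $n$ into $N$ batches of size $m$, computes an estimator on each batch, and combines the results. Averaging reduces the variance of the local estimators but leaves their bias in place. For this reason the theory of the naive average limits the growth of $N$; see, e.g., Zhang, Duchi and Wainwright (2013) and Rosenblatt and Nadler (2016). Common remedies are to debias each local estimator (Lee et al., 2017) or to allow several rounds of communication (Jordan, Lee and Yang, 2019).

Lin and Li (2019) proposed a one-step alternative. When each local bias is a linear function of an observable vector, they regress the local estimators on these vectors and report the intercept, which they call the bias-corrected global estimator (BC-GE). Their Theorems 3.3 and 3.4 state that it is $\sqrt n$-consistent and asymptotically normal for any $N$ and $m$. Their proof starts from the covariance matrix of the whole coefficient vector, inverts a partitioned matrix, and tracks the order and the limit of each block. Asymptotic normality of the coefficient vector is asserted there without proof. The textbook way to supply this step (Eicker, 1963; Freedman, 2007) is a multivariate central limit theorem over the batches. It needs $N\to\infty$, so bounded $N$ would call for a second argument. All references to the work of Lin and Li below are to the arXiv paper; their later article (Lin and Li, 2023) was not consulted.

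The ingredients of our proof are classical. The representation of an intercept as a weighted average is known in survey calibration (Deville and S\"arndal, 1992), in Monte Carlo integration (Portier and Segers, 2019) and in composite estimation (Lin et al., 2019). The closest source is Chattopadhyay and Zubizarreta (2023), whose Propositions 2 and 3 give the same weights together with their balance and dispersion. The exact-fit argument is the polynomial reproduction property of local polynomial smoothers (Tsybakov, 2009, Section 1.6), and applying a kernel to itself is the basic device of reproducing kernel theory (Aronszajn, 1950). What we contribute is their use for the BC-GE, which has the following features.
\begin{enumerate}
\item[1)] {\it One identity}. Both the unbiasedness and the exact variance follow from identity (A.1), which takes no matrix calculation.
\item[2)] {\it One scalar limit}. The estimation error is written as a sum over the $n$ observations. A single use of Lindeberg's theorem then covers all choices of $N$ and $m$.
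\item[3)] {\it No loss of strength}. The rate and the limiting variance are those of the original theorems. Section 4 shows that nothing is lost in the hypotheses either.
\end{enumerate}

We do not claim the two theorems with their hypotheses exactly as printed, because Examples 2 and 3 below refute them in that form. We state the invertibility condition in the form in which the original proof uses it, and we make explicit a condition for the normality step that the original proof takes for granted.

Section 2 recalls the estimator and presents the examples. Section 3 gives the conditions and the main results. Section 4 identifies the weakest conditions and allows unequal variances, and Section 5 concludes. All proofs are in the Appendix, where the first four form the complete proof of the main results.

\section{Problem Formulation}

\subsection{Divide-and-conquer}

Let $(X_i,Y_i)$, $i=1,\cdots,n$, be independent observations, not necessarily identically distributed, from the linear model
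\begin{equation}\label{lin}
Y_i=X_i^T\beta+u_i,\qquad E[u_i|X_i]=0,\quad Var[u_i|X_i]=\sigma_u^2 .
\end{equation}
The indices are split into batches $\cH_1,\cdots,\cH_N$ of size $m$. Limits are taken along an arbitrary sequence of pairs $(N,m)$ with $n=Nm\to\infty$, so either $N$ or $m$ may stay bounded. We write $\X$ for the $\sigma$-field generated by the covariates.

Fix a coordinate $k$ of the parameter, call it $\theta$, and drop the index $k$ from the notation. The local estimators are assumed to satisfy
\begin{equation}\label{model}
\widehat\theta_j=\theta+\xi^Tv_j+\epsilon_j,\qquad j=1,\cdots,N.
\end{equation}
Here $\xi\in\mathbb R^p$ is unknown, $p$ is fixed, the vectors $v_j$ are observed and $\X$-measurable, and the errors $\epsilon_j$ are independent given $\X$. This is model (3.2) of Lin and Li (2019), and our theorems use only this structure. Put
$$\bar v=\frac1N\sum_{j=1}^Nv_j,\qquad S=\frac1N\sum_{j=1}^N(v_j-\bar v)(v_j-\bar v)^T .$$
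The BC-GE is the least squares intercept in (\ref{model}), namely
\begin{equation}\label{est}
\widetilde\theta=\frac1N\sum_{j=1}^N\widehat\theta_j-\bar v^TS^{-1}\frac1N\sum_{j=1}^N(v_j-\bar v)\widehat\theta_j .
\end{equation}
The definition presupposes that $S$ is invertible, which we assume throughout.

\subsection{Motivating examples and related issues}

{\it Example 1. Ridge and LASSO estimators.} Let $G_j=m^{-1}\sum_{i\in\cH_j}X_iX_i^T$, let $\lambda>0$ be the penalty, and let ${\bf e}_k$ be the $k$-th unit vector. The Ridge estimator satisfies (\ref{model}) with $\xi=\beta$ and $v_j=-\lambda(G_j+\lambda I)^{-1}{\bf e}_k$. On the event that every batch recovers the support and the signs of $\beta$, so does the LASSO estimator, with the covariates restricted to the support, $\xi={\rm sgn}(\beta)$ and $v_j=-\lambda G_j^{-1}{\bf e}_k$. In both cases
\begin{equation}\label{eta}
\epsilon_j=\frac1m\sum_{i\in\cH_j}\eta_i,\qquad \eta_i=-\lambda^{-1}v_j^TX_iu_i\quad(i\in\cH_j).
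\end{equation}

The next two examples share one Ridge design. Take $p=1$, $\sigma_u=1$, $m$ fixed, $N$ even and $0<a\le1/4$. Let
$$X_i=x_j:=\tfrac12+(-1)^ja\quad(i\in\cH_j),\qquad \lambda=\tfrac14-a^2=x_j(1-x_j).$$
Then $G_j+\lambda=x_j$, $v_j=x_j-1$ and $\eta_i=u_i$. Hence $\epsilon_j$ has mean zero and variance exactly $1/m$, and $|v_j|\le4\lambda$. Since $\bar v=-1/2$ and $S=a^2$, formula (\ref{est}) gives
\begin{equation}\label{ex}
\widetilde\theta-\theta=\frac1n\sum_{j=1}^N\Big(1+\frac{(-1)^j}{2a}\Big)\sum_{i\in\cH_j}u_i .
\end{equation}

{\it Example 2. Failure of consistency.} The original Condition {\it C2} asks for uniform invertibility of the uncentered matrix $\sum_jv_jv_j^T$. In the design above this quantity is at least $N/4$, whatever $a$ is. But if $a=n^{-1/2}$ and the $u_i$ are standard normal, then (\ref{ex}) has the law $N(0,1/4+1/n)$. So $\widetilde\theta$ is not even consistent.

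{\it Example 3. Failure of normality.} Take $a=1/4$. Let $u_i$ equal each of $i$ and $-i$ with probability $1/(2i^2)$, and zero otherwise. Conditions {\it C1}--{\it C4} below all hold, and the limit claimed in the original Theorem 3.4 is $N(0,5)$. By the Borel--Cantelli lemma, however, only finitely many $u_i$ are nonzero. Thus (\ref{ex}) gives $|\sqrt n(\widetilde\theta-\theta)|\le3n^{-1/2}\sum_{i\ge1}|u_i|\to0$ almost surely.

\section{Global bias-correction estimate in linear model}

\subsection{Modeling}

Let $\lambda=\lambda_n>0$ be a nonrandom scale. We keep the numbering of Lin and Li (2019) for the first four conditions.
\begin{enumerate}
\item[{\it C1}.] $E[\epsilon_j|\X]=0$ and $Var[\epsilon_j|\X]=\sigma^2/m$, for a constant $\sigma^2>0$.
\item[{\it C2}.] $\|S^{-1}\|=O_p(\lambda^{-2})$.
\item[{\it C3}.] $\max_j\|v_j\|=O_p(\lambda)$.
\item[{\it C4}.] $\lambda^{-1}\bar v\pto\mu$ and $(N\lambda^2)^{-1}\sum_jv_jv_j^T\pto\Gamma+\mu\mu^T$, where $\mu$ and $\Gamma$ are nonrandom and $\Gamma$ is invertible.
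\end{enumerate}
In {\it C1} we condition on the covariates, as the examples of the original paper do. Conditioning on a whole batch, responses included, would make the variance zero. Condition {\it C2} is the bound used in the original proof of Lemma 3.2. It also matches the stated purpose of the original condition, which is to exclude nearly equal vectors $v_j$. In {\it C4}, $\mu$ and $\Gamma$ are the quantities denoted there by $E[{\bf v}^k]$ and $Cov[{\bf v}^k]$, and $\Gamma^{-1}$ already appears in the original statement.

Example 3 shows that normality needs one more condition. We use Lindeberg's.
\begin{enumerate}
\item[{\it C5}.] $\epsilon_j=m^{-1}\sum_{i\in\cH_j}\eta_i$, where, given $\X$, the variables $\eta_1,\cdots,\eta_n$ are independent with mean zero, and for every $\delta>0$,
$$L_n(\delta):=\frac1n\sum_{i=1}^nE\big[\eta_i^2\,I(|\eta_i|>\delta\sqrt n)\,\big|\,\X\big]\pto0 .$$
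\end{enumerate}
We have two explanations of this condition.

{\it (i) The case of Example 1.} Suppose that the squares of $R_i=\|X_i\|\,|u_i|$ are uniformly integrable. This is automatic for identically distributed observations with $E\|X_1\|^2<\infty$. Then {\it C3} implies {\it C5} for all $N$ and $m$. Indeed, on the event $\max_j\|v_j\|\le K\lambda$, (\ref{eta}) bounds $L_n(\delta)$ by $K^2n^{-1}\sum_iE[R_i^2I(KR_i>\delta\sqrt n)|\X]$, whose mean tends to zero.

{\it (ii) The case of general local errors.} One may always take $\eta_i=m\epsilon_j$ for one index in each batch and $\eta_i=0$ for the others. Then {\it C5} is the usual Lindeberg condition for the $N$ local errors.

\subsection{Estimation}

Define the affine function $w$, the weights $w_j$ and the number $Q$ by
$$w(v)=1-\bar v^TS^{-1}(v-\bar v),\qquad w_j=w(v_j),\qquad Q=\bar v^TS^{-1}\bar v .$$
They are $\X$-measurable, and $w(0)=1+Q$. Formula (\ref{est}) now reads
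\begin{equation}\label{wavg}
\widetilde\theta=\frac1N\sum_{j=1}^Nw_j\widehat\theta_j .
\end{equation}

\subsection{Theoretical property}

The first lemma is purely algebraic, and the second is its immediate consequence.

\medskip
\noindent{\bf Lemma 3.1.} {\it In model (\ref{model}),
$$\widetilde\theta-\theta=\frac1N\sum_{j=1}^Nw_j\epsilon_j\qquad\mbox{and}\qquad\frac1N\sum_{j=1}^Nw_j^2=1+Q .$$}

\noindent{\bf Lemma 3.2.} {\it Under Condition C1, $E[\widetilde\theta|\X]=\theta$ and $Var[\widetilde\theta|\X]=\sigma^2(1+Q)/n$.}

\medskip
The main results follow. They carry the same numbers as in Lin and Li (2019). Write $T_n=\sqrt n(\widetilde\theta-\theta)$.

\medskip
\noindent{\bf Theorem 3.3.} {\it Under Conditions C1--C3, $T_n=O_p(1)$ for any choices of $N$ and $m$.}

\medskip
We write $T_n\cto N(0,\tau^2)$ if $\sup_x|P(T_n\le x|\X)-\Phi(x/\tau)|\pto0$, where $\Phi$ is the standard normal distribution function. Taking expectations shows that this implies ordinary convergence in distribution. For nonrandom covariates the two notions coincide.

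\medskip
\noindent{\bf Theorem 3.4.} {\it Under Conditions C1 and C3--C5, for any choices of $N$ and $m$,
$$T_n\cto N\big(0,\ \sigma^2(1+\mu^T\Gamma^{-1}\mu)\big).$$}

Condition {\it C2} is absent here because it follows from {\it C4}.

\section{Extensions}

The results of this section are not used in the proofs of Theorems 3.3 and 3.4.

\subsection{The weakest conditions}

One may ask whether another reading of {\it C2}, or another substitute for {\it C5}, would give stronger theorems. The next result settles this question. Its second part uses the following consequence of {\it C1} and {\it C5}, which concerns only the unweighted average of the errors.
\begin{enumerate}
\item[{\it C5$'$}.] $\sqrt n\,N^{-1}\sum_j\epsilon_j\cto N(0,\sigma^2)$.
\end{enumerate}

\noindent{\bf Theorem 4.1.} {\it (a) For a given sequence of designs, $T_n=O_p(1)$ for all errors satisfying C1 if and only if $Q=O_p(1)$.

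(b) Theorem 3.4 remains true with C5$\,'$ in place of C5. Conversely, if errors satisfying C1 yield its conclusion for every $\X$-measurable choice of the $v_j$ satisfying C3 and C4, and such a choice exists, then C5$\,'$ holds.}

\medskip
Thus any condition on the design alone that makes Theorem 3.3 true implies $Q=O_p(1)$. Likewise, any condition on the errors alone that makes Theorem 3.4 true implies {\it C5$'$}. Necessary and sufficient conditions of this kind go back to Eicker (1963), and part (b) is in the spirit of the non-classical limit theorems of Zolotarev (1967) and Rotar' (1975).

\subsection{Unequal variances}

Let $s_j^2=m\,Var[\epsilon_j|\X]$. For the LASSO errors in (\ref{eta}), $s_j^2=\sigma_u^2(G_j^{-1})_{kk}=-\sigma_u^2{\bf e}_k^Tv_j/\lambda$. With a common penalty, {\it C1} would therefore force the $k$-th coordinates of all the $v_j$ to agree, and $S$ would be singular. So it matters that the proof does not depend on equal variances.

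\medskip
\noindent{\bf Corollary 4.2.} {\it Suppose that $E[\epsilon_j|\X]=0$, $\max_js_j^2=O_p(1)$, and C2 and C3 hold. Then $E[\widetilde\theta|\X]=\theta$ and $T_n=O_p(1)$. If also $\max_js_j^{-2}=O_p(1)$ and C5 holds, then
$$T_n/\tau_n\cto N(0,1),\qquad\mbox{where }\ \tau_n^2=\frac1N\sum_{j=1}^Nw_j^2s_j^2 .$$}

The corollary is a statement about model (\ref{model}). Its asymptotic conclusions pass to the LASSO itself when the recovery event in Example 1 has probability tending to one.

\section{Conclusions and future works}

The BC-GE is a weighted average whose weights cancel the bias and have mean square $1+Q$. Given the covariates, its error is a weighted sum of $n$ independent terms. The split of the sample enters only through the coefficients of this sum, which explains why the number of batches is unrestricted.

Lin and Li (2019) also sketch nonlinear and nonparametric versions of the method. There the vectors $v_j$ depend on the responses, so the weights are no longer $\X$-measurable. The algebra of Lemma 3.1 is unchanged, but the probabilistic steps do not apply, and we leave these cases open.

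\bigskip
\centerline{\Large\bf References}

\begin{description}
\item Aronszajn, N. (1950). Theory of reproducing kernels. {\it Trans. Amer. Math. Soc.}, {\bf 68}, 337-404.
\item Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. {\it Biometrika}, {\bf 110}, 615-629. Numbering as in arXiv:2104.06581.
\item Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. {\it Math. Z.}, {\bf 41}, 405-414.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. {\it J. Amer. Statist. Assoc.}, {\bf 87}, 376-382.
\item Eicker, F. (1963). Asymptotic normality and consistency of the least squares estimators for families of linear regressions. {\it Ann. Math. Statist.}, {\bf 34}, 447-456.
\item Freedman, D. A. (2007). Notes on regression asymptotics. Lecture notes, University of California, Berkeley.
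\item Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. {\it J. Amer. Statist. Assoc.}, {\bf 114}, 668-681.
\item Kallenberg, O. (2002). {\it Foundations of Modern Probability}, 2nd ed. Springer.
\item Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. {\it J. Mach. Learn. Res.}, {\bf 18}, 1-30.
\item Lin, L. and Li, F. (2019). A global bias-correction DC method for biased estimation under memory constraint. arXiv:1904.07477.
\item Lin, L. and Li, F. (2023). Global debiased DC estimations for biased estimators via pro forma regression. {\it TEST}, {\bf 32}, 726-758.
\item Lin, L., Li, F., Wang, K. N. and Zhu, L. X. (2019). Composite estimation: An asymptotically weighted least squares approach. {\it Statist. Sinica}, {\bf 29}, 1367-1393. See also arXiv:1312.7525.
\item Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. {\it J. Appl. Probab.}, {\bf 56}, 1168-1186.
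\item Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. {\it Inf. Inference}, {\bf 5}, 379-404.
\item Rotar', V. I. (1975). An extension of the Lindeberg--Feller theorem. {\it Math. Notes}, {\bf 18}, 660-663.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. {\it J. Mach. Learn. Res.}, {\bf 14}, 3321-3363.
\item Zolotarev, V. M. (1967). A generalization of the Lindeberg--Feller theorem. {\it Teor. Veroyatnost. i Primenen.}, {\bf 12}, 666-677.
\end{description}

\newpage
\noindent{\bf\large Appendix: Proofs}

\bigskip
\noindent{\it Proof of Lemma 3.1.} By (\ref{wavg}), the intercept fitted to any responses $y_j$ is $N^{-1}\sum_jw_jy_j$. If $y_j=f(v_j)$ with $f$ affine, the fit is exact and the intercept is $f(0)$. Hence
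\begin{equation}
\frac1N\sum_{j=1}^Nw_jf(v_j)=f(0)\qquad\mbox{for every affine }f.\tag{A.1}
\end{equation}
Take $f(v)=\theta+\xi^Tv$ for the first claim and $f=w$ for the second. $\square$

\bigskip
\noindent{\it Proof of Lemma 3.2.} Given $\X$, the sum $N^{-1}\sum_jw_j\epsilon_j$ has mean zero and variance $N^{-2}\sum_jw_j^2\sigma^2/m=\sigma^2(1+Q)/n$. $\square$

\bigskip
\noindent{\it Proof of Theorem 3.3.} By {\it C2} and {\it C3}, $Q\le\|\bar v\|^2\|S^{-1}\|=O_p(1)$. Chebyshev's inequality given $\X$ yields, for all $K,M>0$,
\begin{equation}
P(|T_n|>M)\le P(Q>K)+\sigma^2(1+K)/M^2 .\tag{A.2}
\end{equation}
Choose $K$ large and then $M$ large. $\square$

\bigskip
The next proof uses Lindeberg's theorem (Kallenberg, 2002, Theorem 5.12). If $\zeta_{n1},\zeta_{n2},\cdots$ are finitely many independent centered variables with $\sum_iE\zeta_{ni}^2\to\tau^2>0$ and
\begin{equation}
\sum_iE[\zeta_{ni}^2I(|\zeta_{ni}|>\delta)]\to0\qquad\mbox{for every }\delta>0,\tag{A.3}
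\end{equation}
then $\sum_i\zeta_{ni}$ converges in distribution to $N(0,\tau^2)$. If the hypotheses hold given $\X$, with limits in probability, then $\sum_i\zeta_{ni}\cto N(0,\tau^2)$. To see this, extract from any subsequence a further one along which the limits hold almost surely for $\delta=1,1/2,1/3,\cdots$.

\bigskip
\noindent{\it Proof of Theorem 3.4.} By {\it C4}, $\lambda^{-2}S\pto\Gamma$. Hence {\it C2} holds and $Q\pto\mu^T\Gamma^{-1}\mu$. Together with {\it C3}, this gives
$$W:=\max_j|w_j|\le1+2\|S^{-1}\|\max_j\|v_j\|^2=O_p(1).$$
By Lemma 3.1 and {\it C5},
$$T_n=\frac1{\sqrt n}\sum_{j=1}^N\sum_{i\in\cH_j}w_j\eta_i .$$
Given $\X$, these $n$ terms are independent and centered, and their total variance is $\sigma^2(1+Q)$ by Lemma 3.2. On the event $W\le K$, their sum in (A.3) is at most $K^2L_n(\delta/K)$. Since $W=O_p(1)$, that sum tends to zero in probability, and Lindeberg's theorem applies. $\square$

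\bigskip
This completes the proof of the main results. For Theorem 4.1 we need two more classical facts. Feller's converse (Kallenberg, 2002, Theorem 5.12) says that (A.3) holds if the $\zeta_{ni}$ are independent and centered, $\sum_iE\zeta_{ni}^2\to1$, $\max_iE\zeta_{ni}^2\to0$, and $\sum_i\zeta_{ni}$ converges in distribution to $N(0,1)$. Cram\'er's (1936) theorem says that if a finite sum of independent variables is normal, then each summand is normal or constant.

\bigskip
\noindent{\it Proof of Theorem 4.1.} (a) Sufficiency is (A.2). For necessity, take the $\epsilon_j$ independent $N(0,\sigma^2/m)$ and independent of $\X$. Given $\X$, $T_n$ is then $N(0,\sigma^2(1+Q))$. So for every $K>0$,
$$P\big(|T_n|>\sigma\sqrt{1+K}\big)\ge2\Phi(-1)\,P(Q>K),$$
and $T_n=O_p(1)$ forces $Q=O_p(1)$.

(b) For the converse, replace each $v_j$ by $v_j-\bar v$. Conditions {\it C3} and {\it C4} still hold, now with $\mu=0$. All the weights equal one, so the conclusion of Theorem 3.4 is {\it C5$'$}.

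For the direct part, put $Z_j=\sqrt m\,\epsilon_j/\sigma$ and $q=\mu^T\Gamma^{-1}\mu$, so that $T_n=\sigma N^{-1/2}\sum_jw_jZ_j$. Suppose first that the design is nonrandom, with $W\le K$ and $Q\to q$. It suffices to treat subsequences along which $N\to\infty$ or $N$ is constant.

If $N\to\infty$, then {\it C5$'$} and Feller's converse give (A.3) for the variables $Z_j/\sqrt N$. Bounded weights preserve (A.3), so Lindeberg's theorem gives the limit $N(0,\sigma^2(1+q))$.

If $N$ is constant, pass to a further subsequence along which $w_j\to w_j^*$ and $Z_j\to Z_j^*$ in distribution, with the $Z_j^*$ independent. Since $EZ_j=0$ and $EZ_j^2=1$, each $Z_j^*$ has mean zero and variance at most one. By {\it C5$'$}, $\sum_jZ_j^*$ is $N(0,N)$. Hence all the variances equal one, and by Cram\'er's theorem each $Z_j^*$ is standard normal. The limit of $T_n$ is therefore centered normal with variance $\sigma^2N^{-1}\sum_j(w_j^*)^2=\sigma^2(1+q)$.

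For a random design, $Q\pto q$ and $W=O_p(1)$ as before. Let $d_n$ be the Kolmogorov distance between the law of $T_n$ given $\X$ and $N(0,\sigma^2(1+q))$. Every subsequence has a further one along which {\it C5$'$} and $Q\to q$ hold almost surely. For almost every realization, apply the nonrandom case to the indices with $W\le K$. This shows that $d_nI(W\le K)\pto0$ for each $K$, and hence $d_n\pto0$. $\square$

\bigskip
\noindent{\it Proof of Corollary 4.2.} By Lemma 3.1, $T_n$ has conditional mean zero and conditional variance $\tau_n^2$, with
$$\min_js_j^2\le\tau_n^2\le(1+Q)\max_js_j^2 .$$
Conditions {\it C2} and {\it C3} give $Q=O_p(1)$ and $W=O_p(1)$. So $\tau_n=O_p(1)$, and Chebyshev's inequality gives $T_n=O_p(1)$. Under the further assumptions, $W/\tau_n=O_p(1)$. The last step of the proof of Theorem 3.4 then applies with the weights $w_j/\tau_n$, for which the total variance is one. $\square$

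\end{document}
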